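# Uniform Convergence for Pretrained Representations of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained representation is usually frozen and passed to a separately trained head. General guarantees for this pipeline charge for the Gaussian complexity of every coordinate of the representation, and they can become vacuous when the embedding is wide. We prove a bound that depends on the representation class only through its Gram matrices. It rests on a multiplicative chain rule: up to a factor $\log^{5/2}(en)$, the complexity of a composite class is at most the complexity of linear probing times a coefficient of the head class. The width does not appear, and the heads are not assumed to be Lipschitz. The coefficient is optimal up to the same factor for every head class, and a minimax lower bound shows that the product form is necessary. The main step shows that a family of embedding matrices lies close, in operator norm, to a short list of low-dimensional subspaces.

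## 1 Introduction

Pretraining splits learning into two stages. A representation $\hat h$ is selected from a class $\mathcal H$, and a head from a class $\mathcal F$ is then fitted on its output. Anonymous (n.d.) studies the reliability of this practice. Proposition 1 of that paper bounds the excess risk, with probability $1-\delta$, by a multiple of

$$
\frac{\mathcal G_n(\mathcal H)}{\sqrt n}+\frac{\mathcal G'_n(\mathcal F)\,\sup_h\sqrt{\mathbb E\|h(X)\|^2}}{\sqrt n}+\sqrt{\log (1/\delta)}. \tag{1}
$$

Here $\mathcal G_n$ and $\mathcal G_n'$ are Gaussian complexities, recalled in Section 3, and the proof takes the heads to be $L$-Lipschitz.

The last term of (1) does not vanish, but this is already repaired by the additive chain rules of Maurer (2014) and Tripuraneni et al. (2020). They give a vanishing slack term and reduce the first term to $L\mathcal G_n(\mathcal H)/n$, up to a logarithm.

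A second problem remains. The quantity $\mathcal G_n(\mathcal H)$ attaches independent noise to each of the $d$ coordinates of the representation. For a norm-bounded ReLU layer, $\mathcal G_n(\mathcal H)/n$ is at least of order $\sqrt{d/n}$, so these bounds stop decaying once $d\ge n$. Moreover, Anonymous (n.d.) observes that coordinates fluctuate between pretraining runs, and argues that inner products are stable. This suggests a question: ***can uniform convergence for general heads be obtained from the inner products alone?***

We show that it can. Our contributions are as follows.

- We prove a width-free multiplicative chain rule for arbitrary $\mathcal H$ and $\mathcal F$. It gives an excess risk bound in which the first term of (1) is absent.
- For each $\mathcal F$, we determine the best coefficient in such a rule up to $\log^{5/2}(en)$. It is $\mathcal G'_n$ evaluated with a linear adapter in front of the head.
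- We prove a covering theorem for families of matrices, with subspaces in place of balls.
- We show that no learner can improve the resulting rate in the worst case, apart from the logarithm.

## 2 Related Work

Bound (1) has the form of the learning-to-learn bound of Maurer et al. (2016) with one training task. That paper, Maurer (2014), Tripuraneni et al. (2020) and Chu & Raginsky (2023) give the strongest bounds for general composite classes that we know. All are additive and contain $L\mathcal G_n(\mathcal H)$ or its Rademacher analogue. The inequality of Foster & Rakhlin (2019) uses the complexity of a single coordinate, at the price of an explicit factor $\sqrt d$.

The closest question appears in Maurer (2016). He asks whether the complexity of $f\circ\mathcal H$ is at most a constant times $L\,\mathbb E\sup_h\|\sum_i\epsilon_ih(x_i)\|$, and refutes this with $f(z)=\|z\|$. We identify the coefficient that must replace $L$. Width-free bounds were known for particular heads, including linear heads on a learned kernel (Ying & Campbell, 2009) and norm-bounded networks that can be peeled layer by layer (Golowich et al., 2018). Our argument treats the head class as a black box.

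Our covering theorem concerns suprema of Gaussian quadratic forms. Krahmer et al. (2014) bound such suprema from above. Bednorz et al. (2026) prove a Sudakov minoration for second-order chaos that counts operator-norm balls. We need to count subspaces instead, since the contractions of $\mathbb R^m$ require $e^{cm^2}$ small balls but lie in one subspace. Our statement was suggested by analogy with the theorem of Park & Pham (2024) on selector processes.

Its proof combines two known tools. One is the divergence formula of Stein (1981). The other is the link between normalized maximum likelihood and the Wills functional (Mourtada, 2023). Pathak & Zhivotovskiy (2026) also study Gaussian widths through projections and intrinsic volumes.

## 3 Preliminaries

**Notations.** Let $\mathcal H$ consist of maps $h:\mathcal X\to\mathbb R^d$ and $\mathcal F$ of maps $f:\mathbb R^d\to\mathbb R$. The loss $\ell$ takes values in $[0,1]$ and is 1-Lipschitz in its first argument. The risk is $R(h,f)=\mathbb E\,\ell(f\circ h(X),Y)$. Let $f_{h,n}$ be an empirical risk minimizer over $\mathcal F$ for a fixed $h$. Let $R(h)=\mathbb E\,R(h,f_{h,n})$, averaged over a downstream i.i.d. sample of size $n$. We assume that empirical minimizers exist and that they and all suprema are measurable.

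We write $\Lambda=\log(en)$ and $g\sim N(0,\mathbf I_n)$. The symbols $C$ and $\lesssim$ involve only universal constants. The orthogonal projection onto a subspace $S$ is $\Pi_S$.

For $U\subset\mathbb R^n$, let $\mathcal G(U)=\mathbb E\sup_{u\in U}\langle g,u\rangle$. For a set of matrices, $\mathcal G$ uses one independent Gaussian per entry. If $A\in\mathbb R^{n\times d}$, then $f(A)\in\mathbb R^n$ applies $f$ to each row, and $\mathcal F(\mathcal A)=\{f(A):f\in\mathcal F,A\in\mathcal A\}$. Let $\mathcal H(\mathbf X)$ be the set of matrices with rows $h(X_1),\dots,h(X_n)$. The complexities in (1) are

$$
\mathcal G_n(\mathcal H)=\mathcal G(\mathcal H(\mathbf X)),\qquad
\mathcal G'_n(\mathcal F)=\sup_{A\ne0}\frac{\mathcal G(\mathcal F(\{A\}))}{\|A\|_F}.
$$

**Complexity of the representation.** For $\mathcal A\subset\mathbb R^{n\times d}$, define

$$
w(\mathcal A)=\Big(\mathbb E\sup_{A\in\mathcal A}g^\top AA^\top g\Big)^{1/2},\qquad
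\mathcal W_n(\mathcal H)=\frac{\mathbb E\,w(\mathcal H(\mathbf X))}{\sqrt n}.
$$

These depend only on the Gram matrices $AA^\top$. Since $\|A^\top g\|=\sup_{\|v\|\le1}\langle g,Av\rangle$, they measure the complexity of linear probing. By Jensen's inequality,

$$
\mathcal W_n(\mathcal H)^2\le\mathbb E\sup_h\Big\|n^{-1/2}\sum_ig_ih(X_i)\Big\|^2 .
$$

Moving this supremum outside the expectation gives the quantity $\sup_h\mathbb E\|h(X)\|^2$ in (1).

**Complexity of the head.** For a positive semidefinite $n\times n$ matrix $K$, let $\mathcal A_K=\{A\in\mathbb R^{n\times d}:AA^\top\preceq K\}$. Define

$$
\mathcal G^*_n(\mathcal F)=\sup_{K\succeq0,\;K\ne0}\frac{\mathcal G(\mathcal F(\mathcal A_K))}{\sqrt{\operatorname{tr}K}}.
$$

We call $\mathcal F$ *closed under contractions* if $f\circ T\in\mathcal F$ whenever $f\in\mathcal F$ and $T\in\mathbb R^{d\times d}$ has $\|T\|_{\rm op}\le1$. This holds for any network class whose first weight matrix is constrained only by upper bounds on its Frobenius norm, spectral norm, rank or Euclidean row norms.

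## 4 Main Analysis

### 4.1 Uniform Convergence Through Gram Matrices

We keep the two conditions under which (1) was stated.

**C1:** Pretraining minimizes the empirical risk of the downstream task over $\mathcal H\times\mathcal F$, on $n$ i.i.d. examples, and returns $(\hat h,\hat f)$.

**C2:** The downstream head is refitted over the same class $\mathcal F$.

**Theorem 1.** *Let $n,d\ge1$, and let $\mathcal F$ be any class of functions $\mathbb R^d\to\mathbb R$.*

*(a) With the supremum over all $\mathcal A\subset\mathbb R^{n\times d}$ such that $0<w(\mathcal A)<\infty$,*

$$
\mathcal G_n^*(\mathcal F)\;\le\;\sup_{\mathcal A}\frac{\mathcal G(\mathcal F(\mathcal A))}{w(\mathcal A)}\;\le\;C\log^{5/2}(en)\;\mathcal G_n^*(\mathcal F).
$$

*(b) Suppose $\mathcal G_n^*(\mathcal F)$ and $\mathcal W_n(\mathcal H)$ are finite. Under **C1** and **C2**, with probability at least $1-\delta$,*

$$
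R(\hat h)-\inf_{h,f}R(h,f)\le C\log^{5/2}(en)\,\frac{\mathcal G^*_n(\mathcal F)\,\mathcal W_n(\mathcal H)}{\sqrt n}+\sqrt{\frac{2\log(1/\delta)}{n}}. \tag{2}
$$

*The same bound holds for $R(\hat h,f_{\hat h,n})$ when the head is refitted on the pretraining sample.*

The next result relates the quantities in (2) to those in (1).

**Proposition 1.**

*(i) Let $\mathcal F^\natural=\{f\circ T:f\in\mathcal F,\ T\in\mathbb R^{d\times n},\ \|T\|_{\rm op}\le1\}$. Then $\mathcal G'_n(\mathcal F)\le\mathcal G_n^*(\mathcal F)=\mathcal G'_n(\mathcal F^\natural)$. If $d\ge n$ and $\mathcal F$ is closed under contractions, then $\mathcal G_n^*(\mathcal F)=\mathcal G'_n(\mathcal F)$.*

*(ii) If the heads are $L$-Lipschitz and agree at the origin, then $\mathcal G^*_n(\mathcal F)\le L\sqrt n$.*

*(iii) For every $\mathcal A$, we have $w(\mathcal A)\lesssim\mathcal G(\mathcal A)+\inf_{A\in\mathcal A}\|A\|_F$.*

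Both proofs are in Appendix B. For the network classes mentioned above, $\mathcal F^\natural$ lies in the same architecture with input dimension $n$. Any estimate of $\mathcal G_n'$ that is free of the input dimension therefore also bounds $\mathcal G_n^*$, at every width.

For heads as in (ii), parts (ii) and (iii) give

$$
\frac{\mathcal G_n^*(\mathcal F)\mathcal W_n(\mathcal H)}{\sqrt n}\lesssim\frac{L\,\mathbb E\mathcal G_n(\mathcal H)}{\sqrt n}+\frac{\mathcal G_n^*(\mathcal F)\sup_h\sqrt{\mathbb E\|h(X)\|^2}}{\sqrt n}.
$$

Thus, when $\mathcal G_n^*\lesssim\mathcal G_n'$, the leading term of (2) exceeds the expected first two terms of (1) by at most the logarithmic factor. Section 5 shows that it can be smaller, even than the additive rules, by a power of the width.

**Takeaway.** If $\mathcal H$ generalizes under linear probing, it generalizes under every head class with a moderate coefficient $\mathcal G_n^*$. The next two subsections explain why.

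### 4.2 Subspace Structure of a Representation Class

If all Gram matrices in $\mathcal A$ were dominated by one $K$ of trace about $w(\mathcal A)^2$, Theorem 1 would follow from the definition of $\mathcal G_n^*$. This fails even for $d=1$. The standard basis of $\mathbb R^n$ has $w^2\lesssim\Lambda$, while any dominating $K$ has trace at least $n$. The following result is the substitute.

**Proposition 2.** *Let $w=w(\mathcal A)<\infty$ and $1\le m\le n$. There is a family $\mathcal S_m$ of at most $e^{Cm\Lambda}$ subspaces of $\mathbb R^n$, each of dimension at most $Cm\Lambda$, such that every $A\in\mathcal A$ has some $S\in\mathcal S_m$ with*

$$
\|(\mathbf I-\Pi_S)A\|_{\rm op}\le 9w/\sqrt m .
$$

The proof, in Appendix C, adds noise to a random linear probe of $A$ and applies a denoiser that depends only on $\mathcal A$. The denoiser must follow the probe as it moves, so its Jacobian captures the important directions of $A$. It must also suppress the noise, so the Jacobian has small trace. The subspaces are sums of leading eigenspaces of such Jacobians.

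**Takeaway.** The list has a size that does not depend on $d$, although each subspace approximates all linear probes of $A$ at once.

### 4.3 Interaction with the Downstream Head

An operator-norm error may be large in Frobenius norm, so a Lipschitz assumption would not be enough to use Proposition 2. The coefficient $\mathcal G_n^*$ supplies the continuity that we need. The conclusion is reminiscent of the Lipschitz 2-summing maps of Farmer & Johnson (2009).

**Lemma 1.** *Let $Q=\mathcal G_n^*(\mathcal F)<\infty$, $f\in\mathcal F$ and $a,b>0$. If $\|A\|_F\le b$ and $\|D\|_{\rm op}\le a$, then*

$$
f(A+D)-f(A)=x+y\quad\text{with}\quad\|x\|_2\le8Qa\sqrt\Lambda,\quad\|y\|_1\le8Qb .
$$

One may ask whether a better learner could avoid multiplying the two complexities. The head from the counterexample of Maurer (2016) shows that it cannot.

**Proposition 3.** *For all integers $k,M,n\ge1$, there are a loss, a class $\mathcal H$ and a class $\mathcal F$ of 1-Lipschitz heads such that*

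$$
\mathcal G_n'(\mathcal F)=0,\qquad\mathcal G_n^*(\mathcal F)\le\sqrt{\pi k/2},\qquad\mathcal W_n(\mathcal H)\le\sqrt M
$$

*under every distribution. Every learner using $n$ examples, proper or not, has expected excess risk at least $\frac1{14}\min\{1,\sqrt{kM/n}\}$ under some distribution.*

The proofs are in Appendix D.

**Takeaway.** The leading term of (2) is minimax optimal up to the logarithm. The case $k=n$, $M=1$ also shows that $\mathcal G_n'$, $L$ and $\mathcal W_n$ alone cannot give a vanishing width-free bound.

## 5 Wide Pretrained Representations

Consider the one-layer model studied by Anonymous (n.d.), with the ReLU activation $\sigma$ and a norm constraint.

**Proposition 4.** *Suppose $\|X\|=1$ and $\mathcal H=\{x\mapsto\sigma(\mathbf Wx):\|\mathbf W\|_F\le B\}$ has width $d$. Then*

$$
\mathcal W_n(\mathcal H)\le2B,\qquad\mathcal G_n(\mathcal H)\ge B\sqrt{nd/(2\pi)}.
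$$

The proof is in Appendix E. Now let $d\ge n$, and let $\mathcal F$ be any class of $L$-Lipschitz heads closed under contractions. Apart from the slack terms, the bounds compare as follows.

| Bound | Size in this example |
|---|---|
| Bound (1), with its factor $L$ | at least of order $LB\sqrt d$ |
| Additive chain rules | at least of order $LB\sqrt{d/n}$ |
| Theorem 1 | at most $C\,\mathcal G'_n(\mathcal F)\,B\,\Lambda^{5/2}/\sqrt n$ |

**Takeaway.** For fixed $L$ and $B$, the first two bounds do not tend to zero. The third uses the same head complexity as (1), and it tends to zero uniformly in $d$ whenever that complexity stays bounded.

## 6 Discussion

**Scope and limitation.** The coefficient $\mathcal G_n^*$ can be much larger than $\mathcal G_n'$ and $L$, and the additive rules can then be better for a particular $\mathcal H$. All these bounds pass through inequality (4) below, so one may always take the smallest. Like $\mathcal G_n'$, the coefficient involves the heads on all of $\mathbb R^d$. We do not show that it is width-free for the random Fourier heads of Anonymous (n.d.). We also do not treat optimization error or a mismatch between tasks.

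**A future direction.** We do not know whether any logarithm is needed in Theorem 1(a). Our proof loses logarithms in Proposition 2, in Lemma 1 and in summing over scales.

## References

Anonymous. Some practical concerns and solutions for using pretrained representation in industrial systems. Manuscript under double-blind review, n.d.

W. Bednorz, R. Martynek, and R. Meller. Operator-norm Sudakov minoration for Gaussian chaos of order two. arXiv:2609.23558, 2026.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Y. Chu and M. Raginsky. A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474, 2023.

J. Farmer and W. Johnson. Lipschitz $p$-summing operators. *Proc. Amer. Math. Soc.*, 2009.

D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

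F. Krahmer, S. Mendelson, and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 2014.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. Maurer. A chain rule for the expected suprema of Gaussian processes. *ALT*, 2014.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.

P. McMullen. Inequalities between intrinsic volumes. *Monatsh. Math.*, 1991.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

J. Park and H. T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. of Math.*, 2024.

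R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.

N. Tripuraneni, M. Jordan, and C. Jin. On the theory of transfer learning: The importance of task diversity. *NeurIPS*, 2020.

R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 1996.

Y. Ying and C. Campbell. Generalization bounds for learning the kernel. *COLT*, 2009.

## A Technical Background

We use the following published facts. For F1–F3, see Ledoux & Talagrand (1991) and Boucheron et al. (2013).

**F1.** The functional $\mathcal G$ is monotone and additive under Minkowski sums, and it does not increase under 1-Lipschitz maps. Also, $\operatorname{diam}U\le\sqrt{2\pi}\,\mathcal G(U)$ and $\mathbb E\|g\|_\infty\le\sqrt{2\log(2n)}$.

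**F2.** If $U_1,\dots,U_M$ lie in the Euclidean ball of radius $\rho$, Gaussian concentration gives $\mathcal G(\bigcup_iU_i)\le\max_i\mathcal G(U_i)+\rho\sqrt{2\log M}$.

**F3.** Let $\epsilon_i$ be independent signs and let $\varphi_i:\mathbb R\to\mathbb R$ be 1-Lipschitz. Then

$$
\mathbb E\sup_{u\in U}\sum_i\epsilon_i\varphi_i(u_i)\le\mathbb E\sup_{u\in U}\langle\epsilon,u\rangle\le\sqrt{\pi/2}\;\mathcal G(U).
$$

If $\varphi_i(0)=0$, then also $\mathbb E\sup_u(\sum_i\epsilon_i\varphi_i(u_i))^2\le4\,\mathbb E\sup_u\langle\epsilon,u\rangle^2$.

**F4** (Moreau, 1965). Let $\psi$ be proper, closed and convex, and let $p(y)=\arg\min_z\{\frac12\|y-z\|^2+\psi(z)\}$. Then $y-p(y)\in\partial\psi(p(y))$. The map $p$ is 1-Lipschitz and is the gradient of a convex function. Hence its Jacobian $J$ exists almost everywhere and is symmetric, with $0\preceq J\preceq\mathbf I$.

**F5** (Gaussian integration by parts; Stein, 1981). Let $u\sim N(0,\Gamma)$ be independent of $g$, and let $\zeta=u+sg$ with $s>0$. If $p$ is Lipschitz with Jacobian $J$, then

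$$
\mathbb E\langle g,p(\zeta)\rangle=s\,\mathbb E\operatorname{tr}J(\zeta),\qquad
\mathbb E\langle u,p(\zeta)\rangle=\mathbb E\operatorname{tr}(J(\zeta)\Gamma).
$$

**F6** (McMullen, 1991; Vitale, 1996; see Mourtada, 2023). Let $\phi_s$ be the density of $N(0,s^2\mathbf I_n)$. For compact convex $U\subset\mathbb R^n$,

$$
\int\sup_{u\in U}\phi_s(y-u)\,dy\le\exp(\mathcal G(U)/s).
$$

**F7** (Maurer, 2014). For $L$-Lipschitz heads and $A_0\in\mathcal A$,

$$
\mathcal G(\mathcal F(\mathcal A))\lesssim L\,\mathcal G(\mathcal A)+\operatorname{diam}_F(\mathcal A)\sup_{A\ne A'}\frac{\mathcal G(\{f(A)-f(A'):f\in\mathcal F\})}{\|A-A'\|_F}+\mathcal G(\mathcal F(\{A_0\})).
$$

We use F7 only in Proposition 1(iii).

## B Proofs of the Results in Section 4.1

The proof of Theorem 1 uses Proposition 2 and Lemma 1, which are proved independently in Appendices C and D.

**Proof of Theorem 1(a).** The lower bound holds because $0<w(\mathcal A_K)\le\sqrt{\operatorname{tr}K}$ for $K\ne0$.

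For the upper bound, assume $Q=\mathcal G_n^*(\mathcal F)<\infty$ and write $w=w(\mathcal A)$. Every $A\in\mathcal A$ satisfies $\|A\|_{\rm op}\le\|A\|_F\le w$. Since $0\in\mathcal A_K$ for arbitrarily small $K$, we have $\mathcal G(\mathcal F(\{0\}))=0$. As in Tripuraneni et al. (2020), we first approximate the representation and then control the heads on each piece.

*Step 1: a chain of projections.* Let $r=\lfloor\log_2n\rfloor+1$. For each $A\in\mathcal A$ and $0\le j<r$, fix $S_j\in\mathcal S_{2^j}$ as in Proposition 2. Let $\Pi_j$ project onto $S_0+\dots+S_j$, and put $\Pi_{-1}=0$ and $\Pi_r=\mathbf I$. These projections depend on $A$. Set

$$
D_j=(\Pi_j-\Pi_{j-1})A=\Pi_j(\mathbf I-\Pi_{j-1})A .
$$

For $0\le j\le r$, Proposition 2 and the inequality $n\le2^r$ give

$$
\|D_j\|_{\rm op}\le13\,w\,2^{-j/2},\qquad\operatorname{rank}\Pi_j\le C2^j\Lambda. \tag{3}
$$

As $A$ varies, the tuple $\tau=(\Pi_0,\dots,\Pi_j)$ takes at most $\exp(C2^j\Lambda)$ values.

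*Step 2: one tuple.* Fix $j$ and $\tau$. For every $A$ with this tuple, every $i\le j$ and every $z\in\mathbb R^n$,

$$
\|(\Pi_iA)^\top z\|^2=\Big\|\sum_{l\le i}D_l^\top z\Big\|^2\le(r+1)\sum_{l\le j}169\,w^22^{-l}\|\Pi_lz\|^2 .
$$

So $\Pi_jA$ and $\Pi_{j-1}A$ both belong to $\mathcal A_K$, where

$$
K=169(r+1)w^2\sum_{l\le j}2^{-l}\Pi_l .
$$

This matrix depends only on $\tau$, and (3) gives $\operatorname{tr}K\le Cw^2\Lambda^3$. Let

$$
U_\tau=\{f(\Pi_jA)-f(\Pi_{j-1}A):f\in\mathcal F,\ A\in\mathcal A\text{ has tuple }\tau\}.
$$

Then $U_\tau\subset\mathcal F(\mathcal A_K)-\mathcal F(\mathcal A_K)$, so $\mathcal G(U_\tau)\le2Q\sqrt{\operatorname{tr}K}\le CQw\Lambda^{3/2}$.

*Step 3: the union over tuples.* Let $B_1$ be the $\ell_1$ ball of radius $8Qw$. By F1, $\mathcal G(B_1)\le CQw\sqrt\Lambda$.

Apply Lemma 1 to $\Pi_{j-1}A$ and $D_j$, with $b=w$ and $a=13w2^{-j/2}$. Every element of $U_\tau$ splits as $x+y$, with $y\in B_1$ and $\|x\|_2\le CQw2^{-j/2}\sqrt\Lambda$. Let $V_\tau$ collect these vectors $x$. Then $V_\tau\subset U_\tau+B_1$ and $U_\tau\subset V_\tau+B_1$.

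Write $U^{(j)}=\bigcup_\tau U_\tau$. Applying F2 to the sets $V_\tau$ gives

$$
\mathcal G(U^{(j)})\le\max_\tau\mathcal G(U_\tau)+2\mathcal G(B_1)+CQw2^{-j/2}\sqrt\Lambda\,\sqrt{2^j\Lambda}\le CQw\Lambda^{3/2}.
$$

*Step 4: summation.* Telescoping gives $\mathcal F(\mathcal A)\subset\mathcal F(\{0\})+U^{(0)}+\dots+U^{(r)}$. Since $r+1\le C\Lambda$, we conclude that $\mathcal G(\mathcal F(\mathcal A))\le CQw\Lambda^{5/2}$. ∎

**Proof of Theorem 1(b).** For a sample $\mathcal D$ with empirical risk $\hat R$, let

$$
Z(\mathcal D)=\sup_{h,f}(R-\hat R)(h,f)+\sup_{h,f}(\hat R-R)(h,f).
$$

If one pair has no larger empirical risk than another, its risk exceeds that of the other by at most $Z(\mathcal D)$. Hence $R(\hat h,\hat f)\le\inf R+Z(\mathcal D)$. The same holds for a head refitted on $\mathcal D$.

For a head fitted on an independent sample $\mathcal D'$, we get $R(\hat h,f_{\hat h,n})\le R(\hat h,\hat f)+Z(\mathcal D')$. Averaging over $\mathcal D'$ gives $R(\hat h)-\inf R\le Z(\mathcal D)+\mathbb EZ$.

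Symmetrization and F3 give $\mathbb EZ\le2\sqrt{2\pi}\,\mathbb E\,\mathcal G(\mathcal F(\mathcal H(\mathbf X)))/n$. Changing one example changes $Z$ by at most $2/n$. By McDiarmid's inequality, with probability at least $1-\delta$, both excess risks are at most

$$
\frac{4\sqrt{2\pi}}n\,\mathbb E\,\mathcal G(\mathcal F(\mathcal H(\mathbf X)))+\sqrt{\frac{2\log(1/\delta)}n}. \tag{4}
$$

Now apply part (a) to $\mathcal A=\mathcal H(\mathbf X)$ for each sample. If $w(\mathcal A)=0$, then $\mathcal A=\{0\}$ and the complexity is zero. ∎

**Proof of Proposition 1.** (i) The inequality holds because $A\in\mathcal A_{AA^\top}$.

Suppose $K=BB^\top$ with $B\in\mathbb R^{n\times q}$. If $AA^\top\preceq K$, the map $B^\top z\mapsto A^\top z$ is a well-defined contraction on the range of $B^\top$. Extend it by zero on the orthogonal complement. Together with the obvious converse, this gives

$$
\mathcal A_K=\{BT^\top:T\in\mathbb R^{d\times q},\ \|T\|_{\rm op}\le1\}.
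$$

Moreover, $f(BT^\top)=(f\circ T)(B)$ and $\operatorname{tr}K=\|B\|_F^2$. Every $K$ has such a factorization with $q=n$, and also with $q=d$ if $d\ge n$. Both equalities follow.

(ii) For $A\in\mathcal A_K$, we have $\|f(A)-f(0)\|_2\le L\|A\|_F\le L\sqrt{\operatorname{tr}K}$. The claim follows from $\mathbb E\|g\|\le\sqrt n$.

(iii) Apply F7 to the linear heads of norm at most one. For these, $L$ and the supremum in F7 are at most one. With F1, this gives

$$
\mu:=\mathbb E\sup_A\|A^\top g\|\lesssim\mathcal G(\mathcal A)+\|A_0\|_F .
$$

The map $g\mapsto\sup_A\|A^\top g\|$ has Lipschitz constant $\sup_A\|A\|_{\rm op}\le\sqrt{\pi/2}\,\mu$. The Gaussian Poincaré inequality then yields $w(\mathcal A)^2\le(1+\pi/2)\mu^2$. ∎

## C Proof of the Result in Section 4.2

Both $w$ and $\|(\mathbf I-\Pi_S)A\|_{\rm op}$ are unchanged when each $A$ is replaced by $(AA^\top)^{1/2}$. We may therefore assume $d=n$. We also assume $w>0$, since otherwise there is nothing to prove.

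**Lemma C.1.** *There is a probability distribution $\nu$ on subspaces of dimension at most $20m$ such that, for every $A\in\mathcal A$ and every $\Sigma\succeq0$,*

$$
\nu\Big\{S:\operatorname{tr}\big(\Sigma A^\top(\mathbf I-\Pi_S)A\big)\le\frac{20w^2}m\operatorname{tr}\Sigma\Big\}\ge\frac14e^{-2m}.
$$

*Proof.* *Step 1: construction.* Let $\mathcal L$ be the closed convex hull of $\{Av:A\in\mathcal A,\|v\|\le1\}$. It is compact and symmetric. Its gauge $N$ is a norm on the span of $\mathcal L$ and equals $+\infty$ elsewhere. For $z$ in that span,

$$
\langle g,z\rangle\le N(z)\sup_A\|A^\top g\|,\qquad\text{and}\qquad\mathcal G(\mathcal L)\le w. \tag{5}
$$

Put $s=w/m$ and $\lambda=sw$. Let $p$ be the map of F4 for $\psi=\lambda N^2/2$. Let $S(y)$ be the span of the eigenvectors of $J(y)$ with eigenvalue above $1/2$, and let $S(y)=\{0\}$ on the exceptional null set. For almost every $y$,

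$$
\dim S(y)\le2\operatorname{tr}J(y),\qquad\mathbf I-\Pi_{S(y)}\preceq2(\mathbf I-J(y)). \tag{6}
$$

Let $q$ be the probability density proportional to $\sup_{u\in2\mathcal L}\phi_s(y-u)$. By F6 and (5),

$$
q(y)\ge e^{-2m}\phi_s(y-u)\qquad\text{for all }u\in2\mathcal L. \tag{7}
$$

Define $\nu$ as the law of $S(y)$ for $y\sim q$, with $S(y)$ replaced by $\{0\}$ if its dimension exceeds $20m$. This construction does not depend on $A$ or $\Sigma$.

*Step 2: denoising a random probe.* Fix $A$ and $\Sigma$. We may assume $\operatorname{tr}\Sigma=1$. Let $v\sim N(0,\Sigma)$ be independent of $g$, and put

$$
u=Av,\qquad\zeta=u+sg,\qquad p=p(\zeta).
$$

Since $N(u)\le\|v\|$, we have $\mathbb EN(u)^2\le1$. The number $\xi^2=\mathbb EN(p)^2$ is finite, because $p$ lies in the span of $\mathcal L$ and $\|p\|\le\|\zeta\|$.

Comparing the objective of F4 at $p$ and at $u$ gives

$$
\|sg-(p-u)\|^2+\lambda N(p)^2\le\|sg\|^2+\lambda N(u)^2 .
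$$

Hence $\lambda N(p)^2\le\lambda N(u)^2+2s\langle g,p-u\rangle$. We have $\mathbb E\langle g,u\rangle=0$, and (5) with Cauchy–Schwarz gives $\mathbb E\langle g,p\rangle\le w\xi$. Since $\lambda=sw$, we obtain $\xi^2\le1+2\xi$, and so $\xi\le5/2$.

*Step 3: the Jacobian.* By F5,

$$
\mathbb E\operatorname{tr}J(\zeta)=\frac{\mathbb E\langle g,p\rangle}{s}\le\frac{w\xi}s\le\frac{5m}2. \tag{8}
$$

Since $\zeta-p\in\partial\psi(p)$, for every $t>0$,

$$
t\langle\zeta-p,u\rangle\le\psi(p+tu)-\psi(p)\le\frac\lambda2\Big[(N(p)+tN(u))^2-N(p)^2\Big].
$$

Dividing by $t$ and letting $t\downarrow0$ gives $\langle\zeta-p,u\rangle\le\lambda N(p)N(u)$. Apply F5 again, with $\Gamma=A\Sigma A^\top$:

$$
\mathbb E\operatorname{tr}\big((\mathbf I-J(\zeta))\Gamma\big)=\mathbb E\langle u,\zeta-p\rangle\le\lambda\xi\le\frac{5w^2}{2m}. \tag{9}
$$

*Step 4: change of measure.* Let

$$
\Omega=\big\{y:\dim S(y)\le20m,\ \ \operatorname{tr}\big((\mathbf I-\Pi_{S(y)})\Gamma\big)\le20w^2/m\big\}.
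$$

By (6), (8), (9) and Markov's inequality, each of these two conditions fails at $\zeta$ with probability at most $1/4$. Also $\Pr(\|v\|>2)\le1/4$. Therefore $\Pr(\zeta\in\Omega,\ u\in2\mathcal L)\ge1/4$.

By independence, some fixed $u_0\in2\mathcal L$ satisfies $\Pr(u_0+sg\in\Omega)\ge1/4$. Then (7) gives $\int_\Omega q\ge e^{-2m}/4$. ∎

**Proof of Proposition 2.** *Step 1: from traces to the operator norm.* Let $T=\lceil\Lambda\rceil$ and $\kappa=20w^2/m$. Draw $S^{(1)},\dots,S^{(T)}$ independently from $\nu$. Fix $A\in\mathcal A$, let $\Pi^{(t)}$ project onto $S^{(1)}+\dots+S^{(t)}$, and put

$$
M_t=A^\top(\mathbf I-\Pi^{(t)})A,\qquad M_0=A^\top A .
$$

Then $0\preceq M_{t+1}\preceq M_t$ and $M_{t+1}\preceq A^\top(\mathbf I-\Pi_{S^{(t+1)}})A$.

Take an orthonormal eigenbasis $(e_i)$ of $M_{t+1}$, with eigenvalues $\mu_i$. Jensen's inequality gives $\langle e_i,(M_t)^te_i\rangle\ge\langle e_i,M_te_i\rangle^t\ge\mu_i^t$. Therefore

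$$
\operatorname{tr}\big[(M_{t+1})^{t+1}\big]\le\operatorname{tr}\big[(M_t)^tM_{t+1}\big].
$$

For $t=0$ this is an equality, with the convention $(M_0)^0=\mathbf I$.

Condition on the first $t$ draws and apply Lemma C.1 with $\Sigma=(M_t)^t$. With conditional probability at least $e^{-2m}/4$, the right side is at most $\kappa\operatorname{tr}[(M_t)^t]$. Hence, with probability at least $\beta=(e^{-2m}/4)^T$,

$$
\|M_T\|_{\rm op}^T\le\operatorname{tr}\big[(M_T)^T\big]\le n\kappa^T .
$$

Since $n^{1/T}\le e$, on this event

$$
\|(\mathbf I-\Pi^{(T)})A\|_{\rm op}\le\sqrt{e\kappa}\le8w/\sqrt m. \tag{10}
$$

*Step 2: a finite list.* The set $\mathcal A$ lies in the operator-norm ball of radius $w$ in $\mathbb R^{n\times n}$. By the volume argument, it has an operator-norm net $\mathcal N\subset\mathcal A$ of radius $w/\sqrt m$ with $|\mathcal N|\le(1+2\sqrt m)^{n^2}$.

Draw $\lceil(1+\log|\mathcal N|)/\beta\rceil$ independent copies of $S^{(1)}+\dots+S^{(T)}$. The probability that some $A\in\mathcal N$ satisfies (10) for none of them is at most $1/e$. Fix an outcome where this does not happen, and call the resulting family $\mathcal S_m$.

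Each member has dimension at most $20mT\le Cm\Lambda$. Since $1\le m\le n$,

$$
\log|\mathcal S_m|\le T(2m+\log4)+\log\big(2+2n^2\log(1+2\sqrt n)\big)\le Cm\Lambda .
$$

Passing from $\mathcal N$ to $\mathcal A$ adds at most $w/\sqrt m$ to (10). ∎

## D Proofs of the Results in Section 4.3

**Proof of Lemma 1.** Write $\Delta=f(A+D)-f(A)$. For $I\subset[n]$, let $\Pi_I$ be the coordinate projection. For every $I'\subset I$,

$$
(A+\Pi_{I'}D)(A+\Pi_{I'}D)^\top\preceq2AA^\top+2a^2\Pi_I=:K .
$$

Because $f$ acts row by row, $f(A+\Pi_{I'}D)=f(A)+\Pi_{I'}\Delta$. The definition of $Q$ gives

$$
\frac1{\sqrt{2\pi}}\sum_{i\in I}|\Delta_i|=\mathbb E\max_{I'\subset I}\langle g,\Pi_{I'}\Delta\rangle\le Q\sqrt{\operatorname{tr}K}\le Q\sqrt{2b^2+2a^2|I|}.
$$

Thus $\sum_{i\in I}|\Delta_i|\le4Q(b+a\sqrt{|I|})$ for every $I$.

Rank the coordinates of $\Delta$ by decreasing magnitude. Let $y$ keep those of rank at most $b^2/a^2$, and let $x=\Delta-y$. Then $\|y\|_1\le8Qb$.

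For $s>b^2/a^2$, the $s$ largest magnitudes sum to at most $8Qa\sqrt s$. The magnitude of rank $s$ is therefore at most $8Qa/\sqrt s$. Hence $\|x\|_2^2\le64Q^2a^2\sum_{s\le n}1/s\le64Q^2a^2\Lambda$. ∎

**Proof of Proposition 3.** Let $d=k$, and let $\mathcal F$ contain only $z\mapsto\|z\|$. Let $\mathcal X=[k]\times[M]$, and let $\mathcal H$ consist of the maps $h_\theta(j,a)=\theta_{ja}e_j$ for $\theta\in\{0,1\}^{\mathcal X}$. Then $\mathcal F\circ\mathcal H$ is the set of all binary functions on $\mathcal X$.

*Complexities.* Since $\mathcal F$ is a singleton, $\mathcal G_n'(\mathcal F)=0$. For $\gamma\sim N(0,\mathbf I_k)$, we have $\|z\|=\sqrt{\pi/2}\;\mathbb E|\langle\gamma,z\rangle|$. By Jensen's inequality and F1,

$$
\mathcal G(\mathcal F(\mathcal A_K))\le\sqrt{\pi/2}\;\mathbb E_\gamma\,\mathcal G(\{A\gamma:A\in\mathcal A_K\})\le\sqrt{\pi k/2}\,\sqrt{\operatorname{tr}K}.
$$

Let $G_{ja}$ be the sum of the $g_i$ with $X_i=(j,a)$. Then

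$$
\Big\|\sum_ig_ih_\theta(X_i)\Big\|^2=\sum_j\Big(\sum_a\theta_{ja}G_{ja}\Big)^2\le M\sum_{j,a}G_{ja}^2 .
$$

The right side has mean $Mn$ for every sample, so $\mathcal W_n(\mathcal H)\le\sqrt M$.

*Risk.* We use Assouad's argument. Take $\ell(t,y)=\min\{1,|t-y|\}$ and $\eta=\frac14\min\{1,\sqrt{kM/n}\}$. Under $P_\theta$, let $X$ be uniform, and let $Y\in\{0,1\}$ equal $\theta_X$ with probability $\frac12+\eta$.

Clipping predictions to $[0,1]$ does not increase the loss. A clipped predictor $t$ has excess risk $2\eta\,\mathbb E_X|t(X)-\theta_X|$.

If $\theta$ and $\theta'$ differ only at $x$, then

$$
\mathrm{KL}(P_\theta^n\,\|\,P_{\theta'}^n)=\frac{2\eta n}{kM}\log\frac{1+2\eta}{1-2\eta}\le\frac{16n\eta^2}{kM}\le1 .
$$

Pinsker's inequality gives $\mathbb E_\theta|t(x)-\theta_x|+\mathbb E_{\theta'}|t(x)-\theta'_x|\ge1-1/\sqrt2$. Averaging over $x$ and $\theta$, the expected excess risk is at least

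$$
(1-1/\sqrt2)\,\eta\ge\tfrac1{14}\min\{1,\sqrt{kM/n}\}.\qquad∎
$$

## E Proof of the Result in Section 5

By the homogeneity of $\sigma$,

$$
\sup_{\|\mathbf W\|_F\le B}\Big\|\sum_ig_i\sigma(\mathbf WX_i)\Big\|^2\le B^2\sup_{\|v\|\le1}\Big(\sum_ig_i\sigma(\langle v,X_i\rangle)\Big)^2 .
$$

Write $g_i=\epsilon_i|g_i|$, move $|g_i|$ inside $\sigma$, and apply F3 conditionally on the $|g_i|$. The mean of the right side is at most $4B^2\,\mathbb E_g\|\sum_ig_iX_i\|^2=4B^2n$. Thus $\mathcal W_n(\mathcal H)\le2B$.

For the lower bound, let each row of $\mathbf W$ range separately over the ball of radius $B/\sqrt d$. Using $t=\sigma(t)-\sigma(-t)$ and symmetry,

$$
\mathcal G_n(\mathcal H)\ge B\sqrt d\;\mathbb E_g\sup_{\|v\|\le1}\sum_ig_i\sigma(\langle v,X_i\rangle)\ge\frac{B\sqrt d}2\,\mathbb E_g\Big\|\sum_ig_iX_i\Big\|.
$$

The last norm has the law of $(\sum_j\lambda_j\gamma_j^2)^{1/2}$, where the $\gamma_j$ are independent standard Gaussians, $\lambda_j\ge0$ and $\sum_j\lambda_j=n$. By Cauchy–Schwarz this is at least $\sum_j\lambda_j|\gamma_j|/\sqrt n$, whose mean is $\sqrt{2n/\pi}$. Hence $\mathcal G_n(\mathcal H)\ge B\sqrt{nd/(2\pi)}$. ∎
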